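# Bitrate-Constrained DRO Under Label Noise: The Exact Price of an Unknown Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitrate-Constrained DRO (BR-DRO) was proposed to handle two problems at once: shifts along unknown simple groups, and random label noise. We determine how well any learner can handle both. We study classification error for a finite hypothesis class, against a label-symmetric adversary whose groups have mass at least $\alpha$. Binary labels are flipped at an unknown uniform rate $\rho<1/2$.

We first show that a one-bit adversary can drive the exact BR-DRO solution to chance level when $\rho\gg\alpha$. We then compare arbitrary learners with the best clean worst-group error, OPT. The optimal approximation factor is exactly $2$. As $\mathrm{OPT}\to0$ it is exactly $4/3$, or the golden ratio for learners that must return a member of the class. For those learners we characterize all attainable nontrivial guarantees.

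A denoised form of BR-DRO attains these bounds without anchor points or clean data. Its sample size is optimal up to a constant factor at small constant accuracy when $\rho\ge\alpha$. For any number of classes, with groups contained in single classes and an unknown confusion matrix with diagonal at least $0.9$, we obtain the factor $2+O(\mathrm{OPT})$. This constant $2$ is optimal as the number of classes grows.

## 1 Introduction

A classifier with low average error can still fail on a rare group. Group DRO (Sagawa et al., 2020) guards against this by using group annotations. CVaR DRO (Levy et al., 2020) needs no annotations, but its adversary upweights every point with high loss, including mislabeled points.

Setlur et al. (2023) proposed BR-DRO as a middle course, in which the adversary may only use weights with a short description. They argue that such an adversary cannot single out randomly mislabeled points, because it would have to memorize them. They support this with experiments, but their theorems do not cover label noise.

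The obstacle is that the adversary sees the label. In a dataset like Waterbirds, the minority group consists of the points whose label disagrees with the background. This set takes one bit to describe, and once labels are flipped it contains almost all mislabeled points. A known noise rate could be corrected for, but in general the rate cannot be identified from data. This raises the question: *How close to the best clean worst-group error can a learner get without knowing the noise rate?*

We answer it with matching lower and upper bounds. Under the assumptions stated in the abstract, the best factor $C$ in a guarantee of the form $C\cdot\mathrm{OPT}+\epsilon$ is as follows. A *proper* learner is one that returns a member of the hypothesis class.

| Noise | Learner | As $\mathrm{OPT}\to0$ | For all OPT |
|---|---|---|---|
| Binary, uniform | arbitrary | $4/3$ | $2$ |
| Binary, uniform | proper | $(1+\sqrt5)/2$ | $2$ |
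| Confusion matrix with diagonal $\ge0.9$, worst case over the number of classes | either | $2$ | finite, not determined |

The binary lower bounds hold with unlimited data and a one-bit adversary. The upper bounds hold at every bitrate. They come from a rule that removes as much noise as the data allow and then deliberately puts some back. We also show that noise forces the sample size to grow as $\rho/\alpha^2$, even when $\rho$ is known.

## 2 Related Work

**Group robustness with corrupted labels.** Label noise is known to harm group-robust and fair training (Wang et al., 2021; Oh et al., 2022; Stromberg et al., 2024). Proposition 4.1 is an elementary quantitative form of this effect for BR-DRO. Zhai et al. (2021) and Konstantinov & Lampert (2022) allow arbitrary contamination, where guarantees deteriorate as the corruption rate approaches the group mass. We use the randomness of the noise to allow rates far above that mass.

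**Loss correction.** Given the noise rate, clean risks have unbiased estimators (Natarajan et al., 2013; Patrini et al., 2017), which we use. Some objectives need no correction, such as average error under uniform flips (Angluin & Laird, 1988) and balanced error (Menon et al., 2015). The identity behind the latter fact appears in our Lemma A.2(a). Our lower bounds show that worst-group error has no such immunity.

**Unknown noise rates.** The closest work is that of Scott et al. (2013), who introduced maximal denoising. They obtain consistent classification, including for the worst-class error, when the clean classes are mutually irreducible. Anchor points (Liu & Tao, 2016) and scattering conditions (Li et al., 2021) similarly make the noise identifiable. We borrow the idea of maximal denoising but assume no identifiability, and ask what must be lost as a result. We know of no earlier determination of this loss for worst-group error.

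## 3 Preliminaries

**Notation.** Labels are $\pm1$, except in Theorem 5.5. A classifier $h:\mathcal X\to[0,1]$ gives the probability of predicting $+1$, and $l_h(x,y)$ is its probability of error. For a function $f$ we write $\bar f(x,y)=f(x,-y)$, so that $\bar l_h=1-l_h$. The class $\mathcal H$ is finite.

The clean distribution is $P$. Flipping each label independently with probability $\rho<1/2$ gives $P^\rho$. The learner sees $n$ independent samples from $P^\rho$ and is not told $\rho$.

**Bitrate-constrained adversary.** Let $\pi$ be a data-independent prior on functions $\mathcal X\times\{\pm1\}\to[0,1]$. Following Setlur et al., let
$$\mathcal W(\gamma)=\{\mathbb E_{w\sim\nu}[w]:\mathrm{KL}(\nu\|\pi)\le\gamma\}.$$
The adversary uses a known set $\mathcal W\subseteq\mathcal W(\gamma)$. Define
$$e(w,h)=\frac{\mathbb E_P[w\,l_h]}{\mathbb E_P[w]},\qquad R_P(h)=\sup_{w\in\mathcal W}e(w,h),\qquad \mathrm{OPT}=\min_{h\in\mathcal H}R_P(h).$$
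This is the BR-DRO objective (their Equation 4) with each weight rescaled to have mean one.

If $\pi$ is uniform on $k$ group indicators and $\gamma=\log k$, then $\mathcal W(\gamma)$ is their convex hull and $R_P$ is the usual worst-group error. We call the case $k=2$ a *one-bit* adversary.

**Assumption 3.1 (label symmetry).** If $w\in\mathcal W$, then $\bar w\in\mathcal W$.

This holds for $\mathcal W(\gamma)$ when the prior treats the two labels alike. An example is one weight network per label, drawn independently from the same prior.

**Assumption 3.2 (group mass).** Every $w\in\mathcal W$ has $\mathbb E_P[w]\ge\alpha$.

**Definition 3.3 (attainable guarantee).** A *guarantee* is a continuous nondecreasing function $\Psi:[0,\infty)\to[0,1]$. It is *attainable* if, for all $\mathcal W$ and $\mathcal H$ as above, $\alpha,\epsilon>0$ and $\rho_0<1/2$, some learner with some finite sample size satisfies
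$$R_P(\hat h)\le\Psi(\mathrm{OPT})+\epsilon$$
with probability at least $2/3$, for every $P$ obeying Assumption 3.2 and every $\rho\le\rho_0$. It is *properly attainable* if also $\hat h\in\mathcal H$.

## 4 Denoised Bitrate-Constrained DRO

We first identify the quantity that controls the effect of noise on BR-DRO. We then describe our learner.

**How much noise can a simple adversary collect?** Put $\theta=\rho/(1-\rho)$ and $\lambda_w=\mathbb E_P[\bar w]/\mathbb E_P[w]$. Since $\mathbb E_{P^\rho}f=(1-\rho)\mathbb E_Pf+\rho\,\mathbb E_P\bar f$, the error of $h$ on $w$ under $P^\rho$ is
$$e_\theta(w,h)=\frac{e(w,h)+\theta\lambda_w\,(1-e(\bar w,h))}{1+\theta\lambda_w}.\tag{1}$$
Here $\theta\lambda_w$ is the ratio of mislabeled to correctly labeled mass under $w$. Let $\Lambda=\sup_w\lambda_w$.

**Proposition 4.1 (breakdown of BR-DRO).** *Under Assumptions 3.1 and 3.2, let $\rho>0$ and $z=\theta\Lambda$, and let $\tilde h$ minimize $R_{P^\rho}$ over $\mathcal H$.*

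*(a) If $\mathcal H$ contains the fair coin $h\equiv\frac12$, then $R_P(\tilde h)\ge\frac12-\frac1{2z}$.*

*(b) If $\frac{\mathrm{OPT}+z}{1+z}\le\frac12$, then $R_P(\tilde h)\le\frac{\mathrm{OPT}+z}{1+z}$.*

A small bitrate does not make $z$ small. Suppose an attribute $s(x)\in\{\pm1\}$ disagrees with the clean label with probability $\alpha\le\frac12$. The one-bit adversary with groups $\{y=s(x)\}$ and $\{y\ne s(x)\}$ has $\Lambda=(1-\alpha)/\alpha$.

With $\alpha=0.05$ and $\rho=0.2$, part (a) gives a clean worst-group error above $39\%$. This holds even if $\mathcal H$ also contains a perfect classifier, which minimizing the noisy average error would find.

The $l_2$ adversary of Setlur et al. behaves similarly. The sigmoid weight $w=\sigma(-y\,s(x)\sqrt{\gamma/2})$ has squared parameter norm $\gamma$, has mass at most $\alpha+e^{-\sqrt{\gamma/2}}$, and satisfies $w+\bar w=1$.

**Plausible noise rates.** Let $\hat{\mathbb E}$ denote the sample mean, and put $\zeta=\alpha\epsilon/4$. For a candidate rate $r$, define
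$$\hat{\mathbb E}_rf=\frac{(1-r)\hat{\mathbb E}f-r\hat{\mathbb E}\bar f}{1-2r},$$
$$a_r(w,h)=\hat{\mathbb E}_r[w\,l_h]+2\zeta,\qquad b_r(w,h)=\hat{\mathbb E}_r[w(1-l_h)]+2\zeta .$$
The last two quantities estimate the clean masses of wrong and of correct predictions. The corrected objective is
$$\hat R_r(h)=\sup_{w\in\mathcal W}\frac{a_r(w,h)}{a_r(w,h)+b_r(w,h)}.$$
Call $r$ *plausible* if $a_r,b_r\ge\zeta$ for all $w\in\mathcal W$ and $h\in\mathcal H$. The plausible rates in $[0,\frac12-\frac1n]$ form a closed set containing $0$.

**Algorithm 1 (Denoised BR-DRO).** The inputs are a search class $\mathcal F\in\{\mathcal H,\operatorname{conv}\mathcal H\}$ and a threshold function $\psi$ with $\psi(u)\ge u$ on $[0,\frac12]$.

1. Find the largest plausible rate $\bar r\le\frac12-\frac1n$.
2. Compute $u=\min_{h\in\mathcal F}\hat R_{\bar r}(h)$. If $u>\frac12$, return any $h\in\mathcal F$. Otherwise set $c=\min\{\psi(u),\frac12\}$.
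3. Find the smallest $r\in[0,\bar r]$ with $\min_{h\in\mathcal F}\hat R_r(h)\le c$, and return a minimizer at this $r$.

Step 3 is a hedge, since some of what Step 1 removed as noise may be a real minority.

## 5 Theoretical Analysis

We give lower bounds for all learners and show that Algorithm 1 meets them. We then treat the sample size and more general noise. Proofs are in Appendix A.

The binary bounds involve the function
$$\Phi(u,v)=1-(1-u)\frac{1-2v}{1-v}=\frac{v+u(1-2v)}{1-v},\qquad 0\le u\le v\le\tfrac12 .$$

**Limits on every learner.** The same data can come from two clean distributions that call for different classifiers. This limits what can be guaranteed at any sample size.

**Theorem 5.1 (lower bounds).** *Let $\Psi$ be attainable, even if only for one-bit adversaries.*

*(a) For all $v\in(0,\frac12)$, we have $\Psi(v/2)+\Psi(v)\ge2v$.*

*(b) If $\Psi(0)=0$, then $\Psi(v)\ge v/(1-v)$ for all $v\in(0,\frac12)$.*

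*(c) If $\Psi$ is properly attainable, then*
$$\Psi(u)\ge v\quad\text{or}\quad\Psi(v)\ge\Phi(u,v)\qquad\text{for all }0\le u\le v\le\tfrac12.\tag{2}$$

**Matching guarantees.** Condition (2) comes from just two explanations of the data, whereas a learner faces a continuum of explanations and possibly infinitely many groups. The condition is nevertheless sufficient.

For $\kappa\in[0,1]$, define $\Psi_\kappa(v)=\Phi(\kappa v,v)$ for $v\le\frac12$, and $\Psi_\kappa(v)=1$ otherwise.

**Theorem 5.2 (upper bounds).** *Suppose Assumptions 3.1 and 3.2 hold, $\epsilon,\delta\in(0,1)$, and*
$$n\ge\frac{64(\alpha+2\rho)}{\alpha^2\epsilon^2(1-2\rho)^2}\Big(\gamma+\log\frac{4|\mathcal H|}{\delta}\Big).$$
*With probability at least $1-\delta$, Algorithm 1 returns $\hat h$ with $R_P(\hat h)\le\Psi(\mathrm{OPT}+\epsilon)+\epsilon$ in each of these cases:*

*(a) $\mathcal F=\mathcal H$ and $\psi=\Psi$, for any guarantee $\Psi$ that satisfies (2) and $\Psi(0)<\frac12$;*

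*(b) $\mathcal F=\operatorname{conv}\mathcal H$, $\psi(u)=4u/3$ and $\Psi=\Psi_{1/3}$.*

The condition $\Psi(0)<\frac12$ excludes only guarantees that a coin flip already meets.

**Corollary 5.3 (exact constants).** *A guarantee with $\Psi(0)<\frac12$ is properly attainable if and only if it satisfies (2). Moreover:*

- *The least value of $\sup_{v>0}\Psi(v)/v$ is $2$, over attainable and over properly attainable guarantees.*
- *The least value of $\limsup_{v\to0}\Psi(v)/v$ is $4/3$ over attainable guarantees, and $\varphi=(1+\sqrt5)/2$ over properly attainable ones.*

*For each type of learner, a single guarantee attains both of its constants.*

**The sample cost of noise.** At $\epsilon=1/100$, Theorem 5.2(b) gives error at most $1/20$ whenever $\mathrm{OPT}\le1/100$. For this task, at constant confidence and with $\rho\ge\alpha$, its sample size is optimal up to a constant factor.

**Theorem 5.4 (sample size).** *There are absolute constants $c_0,N_0>0$ such that the following holds for $\alpha\le10^{-8}$, $0<\rho<\frac12$ and $N\ge N_0$. There are two families of problems satisfying Assumptions 3.1 and 3.2, each with $\mathrm{OPT}\le1/100$:*

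- *one with $\gamma=\log2$ and $|\mathcal H|=N$;*
- *one with $\gamma=\log(2N+2)$ and $|\mathcal H|=100$.*

*In each family, any learner that uses*
$$n\le\frac{c_0\,\rho\log N}{\alpha^2(1-2\rho)^2}$$
*samples has $R_P(\hat h)>1/20$ with probability at least $\frac12$ for some $P$. This holds even if the learner is improper and knows $\rho$.*

**Unknown confusion matrices.** Now let there be $K$ labels. Label $i$ is observed as $j$ with probability $T_{ij}$, independently of $x$, where $T$ is unknown and $T_{ii}\ge0.9$. The weights are $g(x)\mathbf 1\{y=i\}$, for all labels $i$ and all $g$ in a class of bitrate $\gamma$. Each weight has clean mass at least $\alpha$.

**Theorem 5.5 (many classes).** *In this setting, a proper learner using $O\big((\gamma+K+\log(|\mathcal H|/\delta))/(\alpha\epsilon)^2\big)$ samples satisfies*
$$R_P(\hat h)\le2\,\mathrm{OPT}+O(\mathrm{OPT}^2+\epsilon)$$
*with probability at least $1-\delta$. The implied constants are absolute.*

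*Conversely, for $K\ge2$ and $s\in(0,\frac12)$, there is a family of problems with $\mathrm{OPT}\le s$ on which every learner, at every sample size, has*
$$R_P(\hat h)\ge\Big(2-s-\frac4{K-1}\Big)s$$
*with probability at least $\frac12$ for some member.*

**Are the assumptions needed?** Returning to binary labels, no finite factor survives if we drop label symmetry or let the noise depend on the input.

**Proposition 5.6.** *(a) Without Assumption 3.1, no guarantee with $\Psi(0)=0$ is attainable.*

*(b) If the flip rate may depend on $x$, no guarantee with $\Psi(0)<\frac14$ is attainable, however small the bound on that rate.*

Assumption 3.2 can be dropped at a cost of a factor of two. Let $\mathcal W$ be convex and label-symmetric, and let it contain $0$ and $1$. The bitrate-constrained CVaR objective (Equation 6 of Setlur et al.) is then
$$R^\alpha(h)=\sup\{e(w,h):w\in\mathcal W,\ \mathbb E_Pw\ge\alpha\}.$$
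Let $R'$ be the worst risk over the weights $w'=\alpha+(1-\alpha)w$. These weights lie in $\mathcal W$ and satisfy both assumptions. If $\mathbb E_Pw\ge\alpha$, then $w'\ge w$ and $\mathbb E_Pw'\le2\mathbb E_Pw$. Hence $R'\le R^\alpha\le2R'$, and Theorem 5.2(b) gives $R^\alpha(\hat h)\le4\min_{\mathcal H}R^\alpha+6\epsilon$.

## 6 Conclusion

A bitrate constraint does not by itself protect the DRO objective from label noise. Correcting the objective does, for every uniform flip rate below $\frac12$ and without knowledge of that rate. Under our assumptions, not knowing the rate costs a factor of exactly $2$ in general, and $4/3$ when accurate classification is possible.

**Limitations.** Our results concern exact minimizers and classification error. They do not contradict the experiments of Setlur et al., which use regularized, early-stopped networks. We make no claim about the running time of Algorithm 1 and report no experiments. The best global factor remains undetermined for general confusion matrices, and for the CVaR objective without Assumption 3.2.

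## A Omitted Proofs

We begin with two lemmas and then prove the results in the order in which they were stated.

**Lemma A.1 (PAC-Bayes; see Catoni, 2007).** *Let $Z(w)$ be a function of the sample with $\mathbb Ee^{Z(w)}\le1$ for each $w$. With probability at least $1-\delta$, every $\nu$ satisfies $\mathbb E_{w\sim\nu}Z(w)\le\mathrm{KL}(\nu\|\pi)+\log(1/\delta)$.*

Corrected empirical quantities need not come from a distribution, so we state the second lemma abstractly. A *system* on a label-symmetric $\mathcal W$ consists of masses $M(w)>0$ and errors $e(w,h)\in[0,1]$ that are affine in $h$. We require that $\lambda_w=M(\bar w)/M(w)$ have a finite supremum $\Lambda$.

For $\theta\in[0,1)$, define $e_\theta$ by (1) and let $F_\theta(h)=\sup_we_\theta(w,h)$. This function is $\Lambda$-Lipschitz in $\theta$ and continuous on $\operatorname{conv}\mathcal H$.

**Lemma A.2.** *In every system:*

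*(a) If $F_\theta(h)\le\frac12$, then $F_{\theta'}(h)\le F_\theta(h)$ for all $\theta'\le\theta$.*

*(b) The function $\theta\mapsto(1+\theta\Lambda)(1-F_\theta(h))$ is nondecreasing.*

*(c) If $F_\theta(h)\le v<\frac12$, then $e(w,h)\le v-\theta\lambda_w(1-2v)$ for all $w$. In particular, $\theta\Lambda\le v/(1-2v)$.*

*Proof.* Fix $w$, and write $e=e(w,h)$, $\bar e=e(\bar w,h)$ and $\lambda=\lambda_w$. Let $q=\theta\lambda/(1+\theta\lambda)$, and define $\bar q$ in the same way from $\lambda_{\bar w}=1/\lambda$.

(a) The odds of $q$ and $\bar q$ have product $\theta^2<1$, so $q+\bar q<1$. We have $e_\theta(w,h)=(1-q)e+q(1-\bar e)$, and therefore
$$e_\theta(w,h)+e_\theta(\bar w,h)-1=(1-q-\bar q)(e+\bar e-1).$$
The left side is at most $0$, so $e\le1-\bar e$. Thus $e_\theta(w,h)$ is nondecreasing in $q$, and $q$ increases with $\theta$.

(b) We have
$$(1+\theta\Lambda)(1-e_\theta(w,h))=\frac{1+\theta\Lambda}{1+\theta\lambda}\,(1-e+\theta\lambda\bar e).$$
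Both factors are nonnegative and nondecreasing in $\theta$. Take the infimum over $w$.

(c) By (1), $e+\theta\lambda(1-\bar e)\le v(1+\theta\lambda)$. Part (a) gives $\bar e\le v$, which yields the first claim. The second follows from $e\ge0$. ∎

### A.1 Proof of Proposition 4.1

Use the system defined by $P$, for which $F_\theta=R_{P^\rho}$.

(a) The coin has risk $\frac12$, so $F_\theta(\tilde h)\le\frac12$. By (1), $\theta\lambda_w(1-e(\bar w,\tilde h))\le(1+\theta\lambda_w)/2$. This rearranges to $e(\bar w,\tilde h)\ge\frac12-\frac1{2\theta\lambda_w}$. Take the supremum over $w$.

(b) If $h^*$ attains OPT, then (1) gives $F_\theta(\tilde h)\le F_\theta(h^*)\le(\mathrm{OPT}+z)/(1+z)$. Apply Lemma A.2(a) with $\theta'=0$. ∎

### A.2 Proof of Theorem 5.1

**Setup.** Use the one-bit adversary whose groups are the two classes. Fix $v\in(0,\frac12)$. Let $P(y=1)=m$, where $m$ is small, and define $t$ by
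$$\frac t{1-t}=\frac m{1-m}\cdot\frac v{1-2v}.$$
In *world 1* the clean distribution is $P$ and the noise rate is $t$. In *world 2* the clean distribution is $P'=P^t$ and there is no noise. Both worlds satisfy Assumption 3.2 with $\alpha=m$.

The data have the same law in both worlds. A learner that succeeds with probability $2/3$ in each therefore has a single output that succeeds in both.

Describe a classifier by its errors $(e_-,e_+)$ on the two classes under $P$. Then $R_P=\max\{e_-,e_+\}$. Applying (1) to the positive class gives
$$R_{P'}\ge\frac{(1-2v)e_++v(1-e_-)}{1-v}.\tag{3}$$

In each part below, $\mathcal H=\{h_0,h_1\}$ and $h_1$ has errors $(v,0)$. Under $P'$, its positive-class error is exactly $v$, and its negative-class error tends to $v$ as $m\to0$. So $\mathrm{OPT}\le v+o(1)$ in world 2. We let $m,\epsilon\to0$ and use the continuity of $\Psi$.

**(a)** Let $x\in\{0,1,2\}$. Give $x$ the law $(1-v,\frac v2,\frac v2)$ in the negative class and $(0,\frac v2,1-\frac v2)$ in the positive class. Take $h_0=\mathbf 1\{x=2\}$, with errors $(\frac v2,\frac v2)$, and $h_1=\mathbf 1\{x\ge1\}$.

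The two laws overlap in mass $v$, so every classifier has $e_-+e_+\ge v$. By (3), $R_{P'}\ge2v-e_-$, and hence $R_P+R_{P'}\ge2v$. An output that succeeds in both worlds gives $\Psi(v/2)+\Psi(v)\ge2v$.

**(b)** Let $x=y$, so that every pair of errors is realized by some classifier. Give $h_0$ the errors $(0,0)$. Success in world 1 forces $e_-\le\epsilon$. Then (3) gives $R_{P'}\ge v(1-\epsilon)/(1-v)$.

**(c)** Suppose $\Psi(u)<v$ and $\Psi(v)<\Phi(u,v)$ for some $u\le v$. Then $v>0$, and by continuity we may assume $v<\frac12$. Let $x=y$, and give $h_0$ the errors $(0,u)$.

In world 1, $\mathrm{OPT}=u$ and $R_P(h_1)=v$, so $h_1$ fails. In world 2, (3) gives $R_{P'}(h_0)\ge\Phi(u,v)$, so $h_0$ fails. No member of $\mathcal H$ succeeds in both worlds. ∎

### A.3 Proof of Theorem 5.2

We show that the true rate is plausible, express the algorithm in terms of a system, and analyze its choice.

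**Step 1: concentration.** Let $B=1/(1-2\rho)$. For $f$ with values in $[0,1]$, the estimate $\hat{\mathbb E}_\rho f$ is an average of independent copies of
$$U=B\big((1-\rho)f(x,\tilde y)-\rho f(x,-\tilde y)\big),$$
where $\tilde y$ is the observed label. This variable has mean $\mathbb E_Pf$ and lies in an interval of length $B$. Also $|U|/B\le\min\{1,f(x,\tilde y)+\rho\}$, so $\mathbb EU^2\le B^2(\mathbb E_Pf+2\rho)$.

Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain, for $0<s\le1/B$,
$$\log\mathbb Ee^{\pm s(U-\mathbb EU)}\le s^2B^2(\mathbb E_Pf+2\rho).$$

Apply Lemma A.1 to
$$Z(w)=ns\big[\pm(\hat{\mathbb E}_\rho f-\mathbb E_Pf)-sB^2(\mathbb E_Pf+2\rho)\big],$$
for both signs, each $h\in\mathcal H$, and both $f=wl_h$ and $f=w(1-l_h)$. Each $Z$ is affine in $w$. Hence, with probability at least $1-\delta$, for all $w\in\mathcal W$ and all these $f$,
$$|\hat{\mathbb E}_\rho f-\mathbb E_Pf|\le sB^2(\mathbb E_Pf+2\rho)+\frac{\gamma+\log(4|\mathcal H|/\delta)}{sn}.$$
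Choose $s=\zeta/(2B^2(\alpha+2\rho))$. The assumption on $n$ makes the last term at most $\zeta/2$, so
$$|\hat{\mathbb E}_\rho f-\mathbb E_Pf|\le\zeta+\frac{\zeta}{2\alpha}\mathbb E_Pf.\tag{4}$$
By averaging, (4) also holds for $h\in\operatorname{conv}\mathcal H$.

It follows that $a_\rho,b_\rho\ge\zeta$. The assumption on $n$ also gives $\rho\le\frac12-\frac1n$. Thus $\rho\le\bar r$.

Next write $a=\mathbb E_P[wl_h]$, $b=\mathbb E_P[w(1-l_h)]$ and $\hat e=a_\rho/(a_\rho+b_\rho)$. Since $a+b\ge\alpha$, (4) gives
$$|a-\hat e(a+b)|=|(1-\hat e)(a-a_\rho)-\hat e(b-b_\rho)|\le3\zeta+\frac\zeta{2\alpha}(a+b)\le\epsilon(a+b).$$
Therefore $|\hat R_\rho-R_P|\le\epsilon$ on $\operatorname{conv}\mathcal H$. It remains to prove that
$$\hat R_\rho(\hat h)\le\Psi(v),\qquad\text{where } v=\min_{h\in\mathcal F}\hat R_\rho(h).\tag{5}$$

**Step 2: reduction to a system.** Define a system by $M=a_{\bar r}+b_{\bar r}$ and $e=a_{\bar r}/M$. The masses do not depend on $h$, and they lie in $[2\zeta,2+8\zeta]$.

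For $r\in[0,\bar r]$, define $t$ by $(1-2t)(1-2r)=1-2\bar r$. Checking separately the cases $\bar f=f$ and $\bar f=-f$ shows that
$$\hat{\mathbb E}_rf=(1-t)\hat{\mathbb E}_{\bar r}f+t\,\hat{\mathbb E}_{\bar r}\bar f.$$
Hence $a_r(w,h)=(1-t)a_{\bar r}(w,h)+t\,b_{\bar r}(\bar w,h)$, and the same holds with $a$ and $b$ exchanged. Consequently $\hat R_r=F_\theta$ for $\theta=t/(1-t)$.

As $r$ decreases from $\bar r$ to $0$, the parameter $\theta$ increases from $0$ to $\bar\theta=\bar r/(1-\bar r)<1$. Let $\theta^*$ correspond to $r=\rho$. Let $h_0$ and $h_*$ minimize $F_0$ and $F_{\theta^*}$ over $\mathcal F$. Their values are $u$ and $v$.

In both cases of the theorem $\Psi(\frac12)=1$. In case (a) this follows from (2) applied to the pair $(0,\frac12)$. So we may assume $v<\frac12$. Lemma A.2(a) and (c) then give
$$u\le v,\qquad z:=\theta^*\Lambda\le\frac v{1-2v}.\tag{6}$$

We have $c\ge u$; in case (a) this follows from (2) applied to the pair $(u,u)$. The output $\hat h$ minimizes $F_\tau$, where $\tau$ is the largest $\theta\le\bar\theta$ with $\min_{\mathcal F}F_\theta\le c$. Such a $\tau$ exists by continuity.

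If $\theta^*\le\tau$, Lemma A.2(a) gives $F_{\theta^*}(\hat h)\le c\le\psi(u)\le\Psi(v)$. In case (b) the last step uses $\Psi_{1/3}(v)\ge4v/3$.

From now on assume $\theta^*>\tau$. Then $c<v<\frac12$, so $c=\psi(u)$.

**Step 3: the proper learner.** Apply Lemma A.2(b), then the optimality of $\hat h$ at $\tau$, then Lemma A.2(b) again:
$$\begin{aligned}(1+z)(1-F_{\theta^*}(\hat h))&\ge(1+\tau\Lambda)(1-F_\tau(\hat h))\\&\ge(1+\tau\Lambda)(1-F_\tau(h_0))\ \ge\ 1-u.\end{aligned}$$
By (6), $F_{\theta^*}(\hat h)\le\Phi(u,v)$. Since $\Psi(u)=c<v$, condition (2) gives $\Phi(u,v)\le\Psi(v)$. This proves (5) in case (a).

**Step 4: mixtures.** Here $c=4u/3<v$. We use a mixture to bound $\tau$ from below. Put
$$p=\frac{c-u}{v-u}\in[0,1),\qquad h_p=(1-p)h_0+ph_*,\qquad\theta'=\frac{p\,\theta^*(1-2v)}{1-c}\le\theta^*.$$
By Lemma A.2(c), for every $w$,
$$e(w,h_p)\le(1-p)u+p\big(v-\theta^*\lambda_w(1-2v)\big)=c-\theta'\lambda_w(1-c).$$
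Substituting into (1) gives $F_{\theta'}(h_p)\le c$, so $\tau\ge\theta'$. Lemma A.2(b) now yields
$$1-F_{\theta^*}(\hat h)\ge\frac{(1+\theta'\Lambda)(1-c)}{1+z}=\frac{1-c+pz(1-2v)}{1+z}.$$

The right side is nonincreasing in $z$, because $p(1-2v)\le1-c$. By (6) it is at least $(1-c+pv)\frac{1-2v}{1-v}$. Thus $F_{\theta^*}(\hat h)\le\Phi(c-pv,v)$. Finally,
$$c-pv=(1-p)u=\frac{u(v-4u/3)}{v-u}\le\frac v3,$$
where the last inequality is equivalent to $(v-2u)^2\ge0$. This proves (5) in case (b). ∎

### A.4 Proof of Corollary 5.3

The characterization follows from Theorems 5.1(c) and 5.2(a), together with the uniform continuity of $\Psi$.

On $(0,\frac12]$, the ratio
$$\frac{\Psi_\kappa(v)}v=\frac{1+\kappa(1-2v)}{1-v}$$
is nondecreasing, and runs from $1+\kappa$ to $2$. So $\Psi_{1/3}$ has the constants $4/3$ and $2$.

For proper learners take $\kappa=1/\varphi$, so that $1+\kappa=\varphi$. If $\Psi_\kappa(u)<v$, then $u<\kappa v$, and hence $\Phi(u,v)\le\Psi_\kappa(v)$. Thus $\Psi_\kappa$ satisfies (2), and it has the constants $\varphi$ and $2$.

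For the lower bounds, Theorem 5.1(a) gives $4/3$. A finite global factor forces $\Psi(0)=0$, and Theorem 5.1(b) then gives $2$ as $v\to\frac12$. Finally, suppose $\Psi(v)\le Cv$ near $0$ with $C<\varphi$. For small $v$ and $u=v/\varphi$, we have $\Psi(u)<v$ and $\Psi(v)<\varphi v\le\Phi(u,v)$. This violates (2). ∎

### A.5 Proof of Theorem 5.4

**Setup.** Put $\kappa=10^{-4}$ and $\mu=10^6\alpha\le10^{-2}$. An input is a pair $x=(r,\xi)$. The region $r$ equals $0$ with probability $m$ and is otherwise uniform on $[L]$. Independently, $\xi$ consists of $N$ independent Bernoulli($\kappa$) bits. For $k\in[L]$ and $j\in[N]$, define
$$P_{kj}(y=1\mid x)=\begin{cases}1&r=0,\\ \mu\xi_j&r=k,\\ \mu\kappa&\text{otherwise.}\end{cases}$$

*First family.* Take $L=1$ and $m=0$. The groups are the two classes, and $\mathcal H=\{\xi_1,\dots,\xi_N\}$. Both groups have mass at least $\alpha$, and the classifier $\xi_j$ has risk at most $\kappa$.

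*Second family.* Take $L=100$ and $m=\mu/100$. The groups are the two classes and the $2N$ sets $\{\xi_i=1,\ y=\pm1\}$. Each has mass at least $\kappa m=\alpha$. Let $\mathcal H$ consist of the classifiers $h_k=\mathbf 1\{r\in\{0,k\}\}$. Under $P_{kj}$, the error of $h_k$ is at most $\mu\kappa/m=1/100$ on each positive group, and at most $1/L$ on each negative group.

**What success requires.** In both families, $R_{P_{kj}}(\hat h)\le1/20$ implies
$$\text{(i) }\ \mathbb E[\hat h\mid r\ge1]\le\tfrac1{16},\qquad\text{(ii) }\ \mathbb E[\hat h\mid r=k,\ \xi_j=1]\ge\tfrac78 .$$
For (i), the error on the negative class is at least $(1-m)(1-\mu)\mathbb E[\hat h\mid r\ge1]$. For (ii), region $k$ carries at least $2/5$ of the group $\{\xi_j=1,y=1\}$. In the first family this group is the positive class.

Call region $k$ *heavy* if $\mathbb E[\hat h\mid r=k]>\frac12$. Under (i), at most $L/8$ regions are heavy. In any other region, (ii) implies $\operatorname{Cov}(\hat h,\xi_j\mid r=k)\ge3\kappa/8$. By Bessel's inequality, this holds for at most $2/\kappa$ indices $j$.

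**Second moment.** Let $P_0$ be the distribution with $P_0(y=1\mid x)=\mu\kappa$ in all regions $r\ge1$, and with region $0$ unchanged. Let $Y_{kj}$ be the likelihood ratio of the noisy sample under $P_{kj}$ against $P_0$.

Under $P_0$, a noisy label in a region $r\ge1$ is positive with probability $p=\rho+(1-2\rho)\mu\kappa\in[\rho,\frac12]$. Under $P_{kj}$, this probability changes by $\Delta_{kj}=(1-2\rho)\mu(\xi_j-\kappa)\mathbf 1\{r=k\}$. Hence
$$\mathbb E_0[Y_{kj}Y_{kj'}]=\Big(1+\frac{\mathbb E[\Delta_{kj}\Delta_{kj'}]}{p(1-p)}\Big)^n.$$
This equals $1$ for $j\ne j'$. For $j=j'$ it is at most $V=\exp(2n(1-2\rho)^2\mu^2\kappa/\rho)$. With $c_0=1/(4\cdot10^8)$, we have $V\le\sqrt N$.

The success probability, averaged over $(k,j)$, is at most
$$\frac1{LN}\sum_{k,j}\mathbb E_0\big[Y_{kj}\mathbf 1\{\text{(i) and (ii)}\}\big].$$
The average $N^{-1}\sum_jY_{kj}$ has mean $1$ and variance at most $V/N$. So heavy regions contribute at most $\frac18+\sqrt{V/N}$. By Cauchy–Schwarz, the other regions contribute at most $N^{-1}\sqrt{2/\kappa}\sqrt{NV}$. The total is below $\frac12$ once $N$ exceeds an absolute constant. ∎

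### A.6 Proof of Theorem 5.5

Write $h_j(x)$ for the probability that $h$ predicts $j$. Let $\|\cdot\|$ be the largest $\ell_1$ norm of a row of a matrix. If the rows of a matrix sum to zero, each entry is at most half of this norm in absolute value.

**The learner.** Let $\hat N(g,h)_{ij}=\hat{\mathbb E}[g(x)\mathbf 1\{\tilde y=i\}h_j(x)]$. A candidate $T'$ is a stochastic matrix with diagonal at least $0.9$, so $\|T'^{-1}\|\le5/4$.

Let $m_{T'}(g)$ be the vector of row sums of $T'^{-\top}\hat N(g,h)$, which does not depend on $h$. Define the corrected prediction matrix
$$C_{T'}(g,h)=\operatorname{diag}(m_{T'}(g))^{-1}\,T'^{-\top}\hat N(g,h).$$
Call $T'$ *plausible* if $m_{T'}(g)>0$ and $\|C_{T'}(g,h)\|\le1+\epsilon$ for all $g$ and $h$. Among plausible $T'$ and $h\in\mathcal H$, choose a pair $(T',\hat h)$ that minimizes the score $\frac12\sup_g\|I-C_{T'}(g,h)\|$ to within $\epsilon$.

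**Concentration.** For a label $i$ and a vector $\omega\in\{\pm1\}^K$, the variable $g(x)(T^{-1})_{\tilde yi}\langle\omega,h(x)\rangle$ is bounded by $5/4$. Its mean is $\mathbb E_P[g\,\mathbf 1\{y=i\}\langle\omega,h\rangle]$.

Apply Hoeffding's lemma and Lemma A.1, with a union bound over $(i,\omega,h)$. At the stated sample size, with probability at least $1-\delta$, every row of every $T^{-\top}\hat N(g,h)$ is within $\alpha\epsilon/4$ of its clean value in $\ell_1$ norm.

On this event, $C_T(g,h)$ is within $\epsilon$ of the clean prediction matrix. In particular $T$ is plausible. If $h^*$ attains OPT, both $(T,h^*)$ and $(T',\hat h)$ have score at most $o=\mathrm{OPT}+2\epsilon$. We may assume $o\le1/144$, since otherwise the claimed bound is trivial.

**Comparing the two explanations.** Fix $g$ and omit it from the notation. Put
$$S=T'T^{-1},\qquad A=\operatorname{diag}(m_T)^{-1}S^\top\operatorname{diag}(m_{T'}),\qquad B=A^{-1}.$$
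Then $C_T(h)=AC_{T'}(h)$ for all $h$, and the rows of $A$ and $B$ sum to one.

Let $E_1=I-C_{T'}(\hat h)$ and $E_2=I-C_T(h^*)$. Both have norm at most $2o$. Since $A=C_T(\hat h)(I-E_1)^{-1}$ and $B=C_{T'}(h^*)(I-E_2)^{-1}$,
$$\|A\|,\|B\|\le\frac{1+\epsilon}{1-2o}\le1+\beta,\qquad\text{where }\beta=3o\le\tfrac1{48}.$$

We have $\|T'-T\|\le\frac15$, so $\|S-I\|$ and $\|S^{-1}-I\|$ are at most $\frac14$. The diagonal entries of $S$ and $S^{-1}$ are therefore at least $\frac78$. The group masses cancel in the product
$$A_{ii}B_{ii}=S_{ii}(S^{-1})_{ii}\ge\tfrac{49}{64}.$$
Both $A_{ii}$ and $B_{ii}$ are positive and at most $1+\beta$, so both are at least $\frac34$.

Let $X=I-A$ and $Y=I-B$, so that $X+Y=XY$. Let $\xi=\max_i\max\{X_{ii},Y_{ii},0\}\le\frac14$. The bound on $\|A\|$ and $\|B\|$ gives $X_{ii},Y_{ii}\ge-\beta$ and $\|X\|,\|Y\|\le2\xi+\beta\le\frac23$. The diagonal of $X+Y=XY$ then gives
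$$\xi\le\beta+\tfrac12(2\xi+\beta)^2\le\beta+\tfrac13(2\xi+\beta).$$
Hence $\xi\le4\beta$ and $\|X\|,\|Y\|\le27o$.

Finally, expanding the products gives
$$\big(I-C_T(\hat h)\big)+\big(I-C_{T'}(h^*)\big)=E_1+E_2+XY-XE_1-YE_2.$$
The diagonal entries on the right are at most $2o+O(o^2)$. Those of $I-C_{T'}(h^*)$ are at least $-\epsilon$. So every group error of $\hat h$ is at most $2o+O(o^2)+2\epsilon$, as claimed.

**Lower bound.** Use the labels $0,\dots,k$, where $k=K-1$, and the single function $g\equiv1$. Start from the following distribution, with $m$ small:

- Class $0$ has mass $1-km$ and sits at $x=0$.
- Each class $j\ge1$ has mass $m$. It sits at a shared point $*$ with probability $s$, and at $x=j$ otherwise.

Obtain $P_j$ by relabeling a mass $ms/(1-s)$ of class $0$ as $j$. Obtain $\tilde P$ by doing this for every $j\ge1$. For small $m$, each $P_j$ is turned into $\tilde P$ by an admissible confusion matrix that changes only label $0$. So the data do not depend on $j$.

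Let $\mathcal H$ contain, for each $j\ge1$, the classifier that predicts $j$ at $*$ and predicts $x$ elsewhere. It has risk $s$ under $P_j$.

Under $P_j$, class $j$ sits at $0$ with probability $s$ and at $*$ with probability $s(1-s)$. The error of any $\hat h$ on this class is thus at least
$$2s-s^2-s\big(\hat h_j(0)+\hat h_j(*)\big).$$
The bracketed terms sum to at most $2$ over $j$, so at least half of them are at most $4/k$. Averaging over $j$ proves the claim. ∎

### A.7 Proof of Proposition 5.6

**(a)** Fix $s\in(0,\frac12)$. Let $x$ take the values $0,1,2$ with probabilities $1-s-m$, $s$ and $m$. Under $P$, the label is positive exactly when $x=2$. Use the weights $1$ and $g=\mathbf 1\{y=1,x\ge1\}$, and let $\mathcal H=\{\mathbf 1\{x=2\},\mathbf 1\{x\ge1\}\}$.

Compare $P$ under noise rate $s$ with $P^s$ under no noise, as in Section A.2. In the first world $\mathrm{OPT}=0$, so success forces $\hat h(1)\le\epsilon/s$. In the second world $\mathrm{OPT}\le2s$, but such an $\hat h$ has error at least $(1-\epsilon/s)\,s^2/(s^2+m)$ on $g$.

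Letting $m,\epsilon\to0$ gives $\Psi(2s)=1$ for every $s\in(0,\frac12)$. This contradicts continuity at $0$.

**(b)** Let $x$ be uniform on $[L]$, let the groups be the two classes, and let $\mathcal H=\{\mathbf 1\{x=k\}:k\in[L]\}$. Fix any $\mu\in(0,\frac14]$.

In world $k$, let $P(y=1\mid x)=\mu\mathbf 1\{x=k\}$. Flip labels at rate $0$ when $x=k$ and at rate $\mu$ elsewhere. Then $\mathrm{OPT}\le1/L$, and the data have the same law in every world.

Risk at most $\frac14$ in world $k$ requires $\hat h(k)\ge\frac34$ and $\mathbb E\hat h\le\frac13$. A fixed $\hat h$ meets both conditions for at most $4/9$ of the indices $k$. So in some world the risk exceeds $\frac14$ with probability at least $5/9$. Letting $L\to\infty$ gives $\Psi(0)\ge\frac14$. ∎
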